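# Optimal Rates for Differentially Private Network Connectedness Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connectedness index records, for each cell of a population, the average share of one group's social ties that lead to another group. Rutter, Liu and Rahimian (2026) release such indices under edge-adjacent differential privacy and prove consistency at the root-$n$ rate when degrees are bounded. We give a mechanism with the same pure privacy guarantee, no tuning parameters, and a finite-sample error bound for every cell of every network. Under their assumptions its error is $O(1/n)$. More generally, suppose each cell has about $m$ members of the group of interest, and no label carries weight more than $w$ in one cell or $\Gamma$ in all cells together. At a fixed privacy budget, the worst-case error per cell is then of order
$$\frac1m\min\Big\{\Gamma,\ \sqrt{w\Gamma\log(e+m/\Gamma)},\ \sqrt{wm}\Big\},$$
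with no limit on the number of cells, and we prove that no private mechanism does better. We also characterize when consistent estimation is possible, give finite-sample confidence intervals, and extend the method to continuous labels.

*Key words and phrases:* differential privacy, labeled networks, connectedness indices, minimax rates.

## 1. Introduction

Measures of who is connected to whom have become an important input to research on inequality. A leading example is the economic connectedness index of Chetty et al. (2022), which is based on the share of high-status friends among the low-status residents of an area. Such indices are published for thousands of *cells*, such as counties or schools. They depend on two kinds of confidential information, people's attributes and their friendships, and one person's attribute enters the index of every cell in which that person has a friend.

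Rutter, Liu and Rahimian (2026), henceforth RLR, protect both kinds of information. They apply randomized response to every label, remove the resulting bias, and add Laplace noise to hide the edges. Their main results (Theorems 4.6–4.8) establish privacy on all networks. They establish consistency and a normal limit at rate $n^{-1/2}$ when degrees are bounded by a constant and the group of interest is a non-vanishing fraction of the $n$ nodes. This leaves open what can be guaranteed when degrees are large or uneven, and whether the error from randomizing every label is necessary.

In this paper, we answer both questions. Our mechanism releases all cells at once, and we bound the error in each cell on an arbitrary network (Theorem 4.4). Under the assumptions of RLR the bound is $O(1/n)$. The same rate holds with unbounded degrees if friends have comparable degrees. At any fixed privacy budget the mechanism attains the minimax rate displayed in the abstract, including the logarithm, without being told $m$, $w$ or $\Gamma$ (Theorem 6.1).

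Choosing the better of the two standard methods does not give this rate. When $w=1$ and $\Gamma\asymp\sqrt m$, randomized response on labels and independent noise on cells both have error at least of order $m^{-1/2}$ (Proposition 6.2). Our error is of order $m^{-3/4}\sqrt{\log m}$.

The idea is to keep three versions of each label: the true one, one that is randomized only with small probability, and one that is always randomized. Each cell privately selects its own level of output noise. It then uses, for each friend of its members, the most accurate version that this noise can protect. The main difficulty is that these choices depend on the confidential edges. We arrange them so that the effect of one edge, summed over all cells, is bounded by a constant.

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4 and 5 treat binary and continuous labels. Section 6 proves optimality, and Section 7 discusses limitations. Proofs are in Appendix A.

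## 2. Literature Review

The closest work is RLR, whose statistics and privacy definition we adopt. That definition strengthens one due to Blocki et al. (2013). Given a degree bound $\Delta$ in advance, Blocki et al. project the network onto graphs of degree at most $\Delta$ and add Laplace noise. For connectedness indices this gives error $O(\Delta/(\varepsilon m))$ when the bound is correct. The $1/n$ rate for a *known constant* degree bound therefore already follows from their work. Our guarantee needs no such bound, and it can be polynomially smaller than theirs even when one is known.

Several methods adapt their noise to the data. Raskhodnikova and Smith (2016) choose among Lipschitz extensions with a variant of the exponential mechanism of McSherry and Talwar (2007). Our choice of noise level follows this idea, but we make one choice per cell without dividing the budget among cells. Asi and Duchi (2020) give general near instance-optimal mechanisms for a single statistic. Dong, Sun and Yi (2023) answer many relational queries with a data-dependent bound on total error, under $(\varepsilon,\delta)$-privacy.

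If the weights attached to the labels were public, our problem would be one of answering linear queries. For $k$ random queries on $h$ variables, Hardt and Talwar (2010) show that the optimal error per query is of order $\varepsilon^{-1}\min\{k,\sqrt{k\log(h/k)}\}$. Our lower bound adapts their packing argument to binary labels on a network, using a rotated product of cubes of a kind familiar in convex geometry. Their upper bound does not transfer directly, because its noise is shaped by the query matrix, which here is confidential.

Zou (2026) shows that a rare Laplace perturbation of the input turns a curvature bound on the log-likelihood into pure privacy. Our Lemma 4.1 is a version of that principle, and we do not claim the principle as new. We use a bounded perturbation, because the perturbed labels multiply confidential weights. It is built from the two-point randomizer of Warner (1965) and Duchi, Jordan and Wainwright (2018).

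## 3. Privacy and Connectedness Indices

A labeled network $D=(\mathcal V,\mathcal E,\mathbf L)$ is a simple undirected graph on a public set $\mathcal V$ of $n$ nodes, with a label $l_i$ at each node. A public partition $\mathcal S$ divides $\mathcal V$ into cells.

**Definition 3.1** (Edge-adjacent differential privacy). Labeled networks $D,D'$ are *edge-adjacent* if one results from the other by changing at most one edge and at most one label. A mechanism $\mathcal M$ is *$\varepsilon$-private* if $\Pr(\mathcal M(D)\in E)\le e^\varepsilon\Pr(\mathcal M(D')\in E)$ for all such pairs and all events $E$.

Throughout, $0<\varepsilon\le10$, which covers the budget $\varepsilon=8$ used in RLR's applications. We put $\eta=\varepsilon/100$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

Let $d_i$ be the degree of $i$. Set $a_{ij}=1/d_i$ if $i$ and $j$ are joined and $a_{ij}=0$ otherwise. For binary labels $l_i\in\{a,b\}$, write $x_i=\mathbf 1\{l_i=a\}$ and $y_i=\mathbf 1\{l_i=b\}$.

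**Definition 3.2** (Cross-type connectedness). With $\rho_i=\sum_ja_{ij}y_j$, let
$$F_s=\sum_{i\in s}x_i\rho_i,\qquad N_s=\sum_{i\in s}x_i .$$
The index of a cell with $N_s>0$ is $C_s=F_s/N_s\in[0,1]$.

The theorems of RLR are stated for the single cell $s=\mathcal V$. To count only friendships within cells, first delete the edges between cells, which preserves adjacency.

### 3.1. The Influence of a Label

The *influence* of node $j$ on cell $s$ is
$$W_{sj}=\sum_{i\in s}x_ia_{ij}.$$
Thus $F_s=\sum_jW_{sj}y_j$ and $\sum_jW_{sj}\le N_s$. We use the following summaries of the matrix $W$.

| Symbol | Description |
|---|---|
| $c_j=\sum_sW_{sj}$ | Total influence of node $j$ |
| $r_j=(\sum_sW_{sj}^2)^{1/2}$ | Euclidean influence of node $j$ |
| $w_s=\max_jW_{sj}$ | Largest influence on cell $s$ |
| $U=\max_s(\sum_jW_{sj}^2)^{1/2}$ | Largest Euclidean norm of a row |

Always $c_j\le d_j$, but influence can be far smaller than degree. The $c_j$ average at most one. If the degrees of friends differ by at most a factor $K$, then every $c_j\le K$.

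The matrix $W$ is confidential, but it is stable in the entrywise $\ell_1$ norm (proved in Appendix A.1).

**Lemma 3.3** (Stability of influence). *For edge-adjacent networks, $\|W-W'\|_1\le3$.*

Our error bound is expressed through the following quantity.

**Definition 3.4** (Error scale of a cell). For $t\ge1/\varepsilon$, let $\Lambda(t)=\log(e+U/t)$. Node $j$ is *$t$-light* if
$$c_j\le t\qquad\text{or}\qquad r_j\sqrt{\Lambda(t)}+\Lambda(t)/\varepsilon\le t,$$
and *$t$-heavy* otherwise. Define
$$\Psi_s=\inf_{t\ge1/\varepsilon}\Big\{t+\Big(\sum_{j\ t\text{-heavy}}W_{sj}^2\Big)^{1/2}\Big\}.$$

The first term is the cost of output noise that protects the light nodes. The second is the cost of randomizing the heavy ones. Taking $t=1/\varepsilon+\max_{j:W_{sj}>0}c_j$ or $t=1/\varepsilon$ gives
$$\Psi_s\le\frac1\varepsilon+\min\Big\{\max_{j:W_{sj}>0}c_j,\ \|W_{s\cdot}\|_2\Big\},\qquad\text{where }\ \|W_{s\cdot}\|_2\le\sqrt{w_sN_s}.\tag{3.1}$$

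## 4. Differential Privacy for Binary Labels: Accuracy in Every Cell

For $q\in(0,1]$, $B>1$ and $y\in[0,1]$, let $\mathrm{RR}_{q,B}(y)$ equal $y$ with probability $1-q$ and $\pm B$ with probability $q(1\pm y/B)/2$. It has mean $y$ and variance at most $qB^2$.

Let $Z=(Z_s)_{s\in\mathcal S}$ have independent coordinates with density $1/(\pi\cosh z)$. Each has mean zero, variance $\pi^2/4$, and a 1-Lipschitz log-density. The next lemma shows that when a label is spread thinly over many cells, it is enough to randomize it rarely (proved in Appendix A.1).

**Lemma 4.1** (Rare randomization). *Let $L\ge1$, $B=L/\eta$ and $q=e^{-4L}$. Suppose $v\in[0,\infty)^{\mathcal S}$ satisfies $\sum_s\min\{v_s,Bv_s^2\}\le2\eta$. Then the densities of $Z+v\,\mathrm{RR}_{q,B}(y)$, with the two terms independent, for any two values $y\in[0,1]$ differ pointwise by a factor of at most $e^{10\eta}$.*

Pure privacy requires the condition on $v$ to hold on every run. We enforce it by capping the large entries of each column of $W$. Given an estimate $\hat U>0$ of $U$, define for $t>0$ and $v\in[0,\infty)^{\mathcal S}$
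$$L(t)=\log(e+\hat U/t),\qquad \Phi_t(v)=\sum_s\frac{v_s^2}{v_s+t/L(t)} .$$
The function $\Phi_t(v)$ is nonincreasing in $t$, and
$$\tfrac12\sum_s\min\{v_s,L(t)v_s^2/t\}\le\Phi_t(v)\le L(t)\|v\|_2^2/t.\tag{4.1}$$
Let $t_0$ solve $\eta t=L(t)$, so that $t\ge t_0$ exactly when $\eta t\ge L(t)$. Put
$$\kappa(v)=\min\{t\ge t_0:\Phi_t(v)\le t\}.$$
Let $\mathrm{cap}_t(v)$ have entries $\min\{v_s,\theta\}$, where $\theta\in(0,\infty]$ is the largest value for which the capped vector has $\Phi_t\le t$. Both operations are stable (proved in Appendix A.1).

**Lemma 4.2** (Stability of capping). *For all $v,v'\in[0,\infty)^{\mathcal S}$ and $t>0$,*
$$|\kappa(v)-\kappa(v')|\le\|v-v'\|_1,\qquad\|\mathrm{cap}_t(v)-\mathrm{cap}_t(v')\|_1\le2\|v-v'\|_1 .$$

Algorithm 1 combines these ingredients. Every draw uses fresh randomness, and $\mathrm{Lap}(\lambda)$ denotes centered Laplace noise of scale $\lambda$.

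---

**Algorithm 1. Private Connectedness Indices for All Cells**

*Input:* a labeled network, the partition $\mathcal S$, and $\varepsilon$.

1. Set $\hat U=\max\{1/\eta,\ U+\mathrm{Lap}(1/\eta)\}$.

2. For each node $j$, set $\kappa_j=\kappa(W_{\cdot j})$ and
$$\hat\kappa_j=\max\{t_0,\ 2\kappa_j+\mathrm{Lap}(1/(2\eta))\},\qquad L_j=L(\hat\kappa_j),\qquad T_{\cdot j}=\mathrm{cap}_{\hat\kappa_j}(W_{\cdot j}).$$

3. For $t>0$, let $\gamma_j(t)=(1-t/c_j)_+$, or $0$ if $c_j=0$. Split $W_{sj}$ into three nonnegative parts:
$$\begin{aligned}P_{sj}(t)&=(1-\gamma_j(t))W_{sj},\\ Q_{sj}(t)&=\gamma_j(t)\,\mathbf 1\{t\ge\hat\kappa_j\}\,T_{sj},\\ R_{sj}(t)&=\gamma_j(t)W_{sj}-Q_{sj}(t).\end{aligned}$$

4. For each cell $s$, draw $t_s$ from the grid $\{2^k/\eta:k=0,\dots,\lceil\log_2n\rceil\}$ with probability proportional to $e^{-\eta H_s(t)}$, where
$$H_s(t)=t+\Big(\sum_j\big(R_{sj}(t)+e^{-L_j}Q_{sj}(t)\big)^2\Big)^{1/2}.$$

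5. For each node $j$, draw $\tilde y_j\sim\mathrm{RR}_{e^{-4L_j},\,L_j/\eta}(y_j)$ and $\hat y_j\sim\mathrm{RR}_{1,\,1/\eta}(y_j)$.

6. For each cell $s$, release
$$\hat F_s=\sum_j\big(P_{sj}(t_s)y_j+Q_{sj}(t_s)\tilde y_j+R_{sj}(t_s)\hat y_j\big)+\frac{t_s}{\eta}Z_s,$$
together with $\hat N_s=N_s+\mathrm{Lap}(1/\eta)$ and $\hat H_s=H_s(t_s)+\mathrm{Lap}(2/\eta)$. The estimate $\hat C_s$ is the point of $[0,1]$ nearest to $\hat F_s/\hat N_s$.

---

The matrix $W$ has at most $2\#(\mathcal E)$ nonzero entries. The algorithm makes $O(\log n)$ passes over them and solves two monotone scalar equations per node.

### 4.1. Privacy, Accuracy and Consistency

The next two theorems are our main result (proved in Appendices A.2 and A.3). They hold whenever $x_i$ and $y_i$ are fixed $[0,1]$-valued functions of $l_i$, a generality we use in Section 5.

**Theorem 4.3** (Privacy guarantee of Algorithm 1). *The joint release of $(\hat F_s,\hat N_s,\hat H_s,\hat C_s)_{s\in\mathcal S}$ is $\varepsilon$-private.*

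**Theorem 4.4** (Accuracy on every network). *For every labeled network, every partition and every cell $s$, the estimates $\hat F_s$ and $\hat N_s$ are unbiased, and $\operatorname{Var}(\hat F_s)\lesssim\Psi_s^2/\varepsilon^2$. If $N_s>0$, then*
$$\big(\mathbf E(\hat C_s-C_s)^2\big)^{1/2}\lesssim\frac{\Psi_s}{\varepsilon N_s}.$$

Fix $\varepsilon$. By (3.1), the error is $O(1/N_s)$ whenever the nodes that influence $s$ have bounded total influence. This covers the setting of RLR, as well as regular networks of any degree. The rate also survives adding a few celebrities, each with a few friends in every cell. Such nodes may be heavy, but they contribute only $O(1)$ to $\Psi_s$.

**Remark 4.5.** On no network is $\Psi_s/\varepsilon$ of larger order than the noise in the two sums used by RLR. Their debiased labels are $x_j+\zeta_j$, with independent centered $\zeta_j$ of standard deviation $\sigma\gtrsim1/\varepsilon$. Their estimate of $N_s$ has standard deviation $\sigma\sqrt{\#(s)}$. Their estimate of $F_s$ has linear part $\sum_j\zeta_j(\mathbf 1\{j\in s\}\rho_j-W_{sj})$, which is uncorrelated with the rest, and edge noise of standard deviation $\gtrsim\varepsilon^{-2}$. By the triangle inequality, the standard deviations of the two estimates sum to $\gtrsim(\|W_{s\cdot}\|_2+1/\varepsilon)/\varepsilon\ge\Psi_s/\varepsilon$.

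The two assumptions of RLR can now be replaced by a condition that is also necessary. Take a sequence of binary labeled networks $D_n$, each with a distinguished cell $s$. Call a mechanism *locally consistent* if its error for that cell tends to zero in probability along every sequence $D_n'$ with $D_n'$ equal or edge-adjacent to $D_n$. Including the adjacent networks rules out a mechanism that ignores the data and guesses correctly.

**Theorem 4.6** (Characterization of consistency). *Fix $\varepsilon$ and suppose $N_s\to\infty$. The following are equivalent:*

1. *$w_s/N_s\to0$;*
2. *Algorithm 1 is locally consistent;*
3. *some $\varepsilon$-private mechanism is locally consistent.*

In place of a normal limit, we obtain intervals that are valid in finite samples and use only the released values. They follow the construction of Fieller (1954) for ratios. This result and Theorem 4.6 are proved in Appendix A.4.

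**Proposition 4.7** (Confidence intervals). *Let $\alpha\in(0,1)$ and*
$$b_s=\eta^{-1}\sqrt{6/\alpha}\,\big(\hat H_s+2\eta^{-1}\log(1/\alpha)\big)_+ .$$
*If $N_s>0$, the interval $\{z\in[0,1]:|\hat F_s-z\hat N_s|\le b_s\}$ contains $C_s$ with probability at least $1-\alpha$. Its expected length is $\lesssim\alpha^{-1/2}\log(e/\alpha)\,\Psi_s/(\varepsilon N_s)$.*

## 5. Differential Privacy for Continuous Labels: Friend-Rank Regressions

Now let $l_i\in[0,1]$ be a rank and let $f_i=\sum_ja_{ij}l_j$ be the average rank of $i$'s friends. RLR estimate the regression of $f_i$ on $l_i$ under $(\varepsilon,\delta)$-privacy, with a root-$n$ rate for the slope under bounded degrees. Within a cell, the slope and intercept are
$$\beta_s=\frac{\mu_4-\mu_1\mu_3}{\mu_2-\mu_1^2},\qquad\alpha_s=\mu_3-\beta_s\mu_1,\qquad\text{where }\ \mu=\frac1{\#(s)}\sum_{i\in s}(l_i,\ l_i^2,\ f_i,\ l_if_i).$$

We run Algorithm 1 twice with budget $\varepsilon/3$, once with $(x_i,y_i)=(1,l_i)$ and once with $(x_i,y_i)=(l_i,l_i)$. The first run estimates $\sum_{i\in s} f_i$, and the second estimates $\sum_{i\in s} l_if_i$ and $\sum_{i\in s} l_i$. We also add $\mathrm{Lap}(3/\varepsilon)$ to each $\sum_{i\in s}l_i^2$. Substitution gives $\hat\mu$, $\hat\alpha_s$ and $\hat\beta_s$.

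Let $\bar\Psi_s$ be the error scale of Definition 3.4 when every $x_i=1$. The following is proved in Appendix A.5.

**Theorem 5.1** (Private regression on every network). *The joint release for all cells is $\varepsilon$-private. In each cell $\hat\mu$ is unbiased, and $\mathbf E\|\hat\mu-\mu\|_2^2\lesssim\bar\Psi_s^2/(\varepsilon\#(s))^2$. If the ranks in $s$ have variance at least $v>0$, then for a constant $K_v$ depending only on $v$,*
$$\Pr\big(|\hat\alpha_s-\alpha_s|+|\hat\beta_s-\beta_s|>z\big)\le K_v\Big(\frac{\bar\Psi_s}{z\,\varepsilon\,\#(s)}\Big)^2,\qquad0<z\le1 .$$

Under the assumptions of RLR, both coefficients therefore have error $O_p(1/n)$, and the guarantee holds with $\delta=0$.

## 6. Accuracy on Worst-Case Networks

For integers $1\le w\le\min\{m,\Gamma\}$, let $\mathcal G(m,w,\Gamma)$ contain the binary labeled networks, of any size and with any partition, in which
$$m\le N_s\le2m,\qquad w_s\le w,\qquad c_j\le\Gamma\qquad\text{for all }s\text{ and }j.$$
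The *risk* of a mechanism is the supremum of its root mean squared error over these networks and their cells. Define
$$\mathcal R(m,w,\Gamma)=\frac1m\min\Big\{\Gamma,\ \sqrt{w\Gamma\log(e+m/\Gamma)},\ \sqrt{wm},\ m\Big\}.$$
The last term matters only when the first argument is less than $w$. The results of this section are proved in Appendices A.6 and A.7.

**Theorem 6.1** (Minimax rate). *On $\mathcal G(m,w,\Gamma)$:*

1. *Algorithm 1 has risk $\lesssim\varepsilon^{-1}\big(1+\frac1{\varepsilon w}\big)\mathcal R(m,w,\Gamma)$.*
2. *Every $\varepsilon$-private mechanism has risk $\gtrsim\mathcal R(\varepsilon m,w,\Gamma)$, even if the edges are public and all degrees are at most $\Gamma$.*

*Hence, for fixed $\varepsilon$, the minimax risk is of order $\mathcal R(m,w,\Gamma)$, and Algorithm 1 attains it for all $m,w,\Gamma$ simultaneously.*

At a fixed budget, protecting the edges thus costs only a constant factor in worst-case error.

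The bounds also match in their dependence on $\varepsilon$ when $\varepsilon\le1$, $w\ge1/\varepsilon$ and $\Gamma\le\varepsilon^2m$. In that range $\varepsilon m/\Gamma\ge\sqrt{m/\Gamma}\ge1$, so $\mathcal R(\varepsilon m,w,\Gamma)\gtrsim\mathcal R(m,w,\Gamma)/\varepsilon$.

The middle term of $\mathcal R$ is out of reach for both standard approaches.

**Proposition 6.2** (Limits of earlier approaches). *On $\mathcal G(m,w,\Gamma)$, even with all degrees at most $\Gamma$:*

1. *An $\varepsilon$-private mechanism whose cell estimates are independent given the input has risk $\gtrsim\min\{1,\Gamma/(\varepsilon m)\}$.*
2. *A mechanism that sees the labels only through randomized response, with flip probability in $[1/(1+e^\varepsilon),1/2]$, has risk $\gtrsim\sqrt{w/m}$.*

The first part covers any deterministic projection followed by independent noise in each cell, including the method of Blocki et al. (2013). The second covers RLR, however their randomized labels are processed. Taking $w=1$ and $\Gamma=\lceil\sqrt m\rceil$ gives the separation stated in the introduction.

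## 7. Discussion

The accuracy with which connectedness can be privately released is governed by the influence of labels. Bounded degree is one way to limit that influence, but it is not needed. Letting each cell choose how much to rely on true labels gives a guarantee on every network and the optimal worst-case rate at any fixed budget.

Our results have three limitations. First, the constants are large and we have not optimized them. We report no experiments and do not claim an improvement over RLR on networks of a few hundred nodes. Second, Theorem 6.1 is a worst-case statement. It does not say that $\Psi_s$ is optimal on each individual network, and it leaves a gap as $\varepsilon\to0$ outside the range given in Section 6. Third, our cells must be fixed in advance, whereas the randomized labels of RLR can be reused for cells chosen later.

## References

Asi, H. and J. C. Duchi (2020). Near instance-optimality in differential privacy. arXiv:2005.10630.

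Blocki, J., A. Blum, A. Datta and O. Sheffet (2013). Differentially private data analysis of social networks via restricted sensitivity. *ITCS*. arXiv:1208.4586.

Chetty, R., M. O. Jackson, T. Kuchler, J. Stroebel, et al. (2022). Social capital I: measurement and associations with economic mobility. *Nature* 608.

Dong, W., D. Sun and K. Yi (2023). Better than composition: how to answer multiple relational queries under differential privacy. *SIGMOD*.

Duchi, J. C., M. I. Jordan and M. J. Wainwright (2018). Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association* 113.

Dwork, C. and A. Roth (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9.

Fieller, E. C. (1954). Some problems in interval estimation. *Journal of the Royal Statistical Society, Series B* 16.

Hardt, M. and K. Talwar (2010). On the geometry of differential privacy. *STOC*. arXiv:0907.3754.

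McSherry, F. and K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.

Raskhodnikova, S. and A. Smith (2016). Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. *FOCS*.

Rutter, T. A., Y. Liu and M. A. Rahimian (2026). Differential privacy for network connectedness indices. arXiv:2603.15609.

Warner, S. L. (1965). Randomized response: a survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association* 60.

Zou, Z. (2026). Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

## Appendix A. Proofs

A change of input *costs* $\lambda$ if it changes the probability of every event by a factor of at most $e^\lambda$. We use the following standard facts (Dwork and Roth, 2014).

- Costs add over successive changes of input and over adaptively composed steps. Postprocessing does not increase them.
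- Suppose independent noise variables with 1-Lipschitz log-densities are multiplied by scales $\lambda_s$. Shifting their centers by $z_s$ costs $\sum_s|z_s|/\lambda_s$.
- If a point is drawn with probability proportional to $e^{-\eta H(t)}$, changing $H$ by at most $\delta$ at every point costs $2\eta\delta$.

We also use the *two-point bound*. Suppose an estimator has laws $\mathbb P$ and $\mathbb P'$ on two inputs, with $\mathbb P\le e^\lambda\mathbb P'$, and the two targets differ by at least $2z>0$. Then on one of the inputs the error is at least $z$ with probability at least $1/(1+e^\lambda)$. Indeed, the open intervals of radius $z$ around the targets are disjoint, so the larger failure probability $p$ satisfies $1-p\le e^\lambda p$.

### A.1. Proofs of Lemmas 3.3, 4.1 and 4.2: Stability and rare randomization

*Proof of Lemma 3.3.* Adding an edge at a node $i$ of degree $d\ge1$ changes the row $a_{i\cdot}$ by $2/(d+1)\le1$ in $\ell_1$. If $d=0$, the change is $1$. An edge has two endpoints, each in one cell, so it changes $W$ by at most $2$. Changing $x_i$ changes $W$ by at most $\sum_ja_{ij}\le1$. ∎

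*Proof of Lemma 4.1.* Fix an output $z$ and let $G(u)=\prod_s(\pi\cosh(z_s-uv_s))^{-1}$. The density at $z$ is
$$p(y)=(1-q)G(y)+\frac q2\big[(1+y/B)G(B)+(1-y/B)G(-B)\big].$$
It suffices to show $|p'(y)|\le10\eta\,p(y)$ on $[0,1]$.

Let $\psi=\log G$, so that $\psi'(u)=\sum_sv_s\tanh(z_s-uv_s)$. Since $\tanh$ is 1-Lipschitz and bounded by one, for $|u|\le B$ we have
$$|\psi'(u)-\psi'(y)|\le\sum_sv_s\min\{2,2Bv_s\}\le4\eta.\tag{A.1}$$
Put $M=\frac q2(G(B)+G(-B))$ and $\beta=(|\psi'(y)|-10\eta)_+$. As $1/B\le\eta\le0.1$,
$$p(y)\ge(1-q)G(y)+0.9M,\qquad|p'(y)|\le10\eta(1-q)G(y)+\beta G(y)+\eta M.$$

Suppose $\beta>0$. Move from $y$ to the endpoint of $[-B,B]$ in the direction in which $\psi$ increases. The distance is at least $0.9B$, and by (A.1) the rate of increase is at least $6\eta+\beta$ throughout. Hence
$$M\ge\tfrac q2\,e^{0.9B(6\eta+\beta)}G(y)=\tfrac12e^{1.4L}e^{0.9B\beta}G(y)\ge1.8B\beta\,G(y)\ge\beta G(y)/\eta .$$
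So $\beta G(y)\le\eta M$, which is also true when $\beta=0$. Therefore
$$|p'(y)|\le10\eta(1-q)G(y)+2\eta M\le10\eta\,p(y).\qquad∎$$

*Proof of Lemma 4.2.* Write $\Phi_t(v)=\sum_sh(v_s)$, where $h(u)=u^2/(u+\omega)$ and $\omega=t/L(t)$. The derivative $h'(u)=1-\omega^2/(u+\omega)^2$ is increasing and lies in $(0,1)$ for $u>0$. Thus $\Phi_t$ is 1-Lipschitz in $\ell_1$.

With $t=\kappa(v)$ and $d=\|v-v'\|_1$, we get $\Phi_{t+d}(v')\le\Phi_t(v')\le t+d$. So $\kappa(v')\le\kappa(v)+d$, and symmetry gives the first claim.

For the second, pass through the coordinatewise minimum of $v$ and $v'$, which reduces to the case $v\le v'$. Call the capped vectors $T,T'$. Their caps satisfy $\theta'\le\theta$. If $\theta'=\infty$, neither vector is altered and the claim is immediate. Otherwise $\Phi_t(T')=t\ge\Phi_t(T)$.

Let $I$ and $J$ be the total increase and the total decrease of the coordinates from $T$ to $T'$. An increasing coordinate has $T_s<T_s'\le\theta'\le\theta$, so $T_s=v_s$. This gives $I\le\|v'-v\|_1$. A decreasing coordinate has $T_s'<T_s\le v_s'$, so $T_s'=\theta'$.

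All increases thus take place below $\theta'$ and all decreases above it. By convexity,
$$0\le\Phi_t(T')-\Phi_t(T)\le h'(\theta')(I-J).$$
Hence $J\le I$ and $\|T-T'\|_1=I+J\le2\|v-v'\|_1$. ∎

### A.2. Proof of Theorem 4.3: Privacy guarantee

The vector $(N_s)$ changes by at most one in $\ell_1$, so $(\hat N_s)$ costs $\eta$. The estimates $\hat C_s$ are postprocessing. The remaining outputs depend on the data only through $(W,y)$, and they are defined for any nonnegative matrix $W$ and any $y\in[0,1]^n$. We pass from $(W,y)$ to $(W',y)$ and then to $(W',y')$.

**Step 1: Changing $W$.** By Lemma 3.3, $|U-U'|\le3$, so $\hat U$ costs $3\eta$. Given $\hat U$, Lemma 4.2 gives $\sum_j|2\kappa_j-2\kappa_j'|\le6$, so $(\hat\kappa_j)$ costs $12\eta$. Fix these values.

Let $\chi_j=|c_j-c_j'|/\max\{c_j,c_j'\}$, with $0/0=0$. We claim that $|\gamma_j(t)-\gamma_j'(t)|\le\chi_j$ for all $t$. Suppose $c_j\le c_j'$. The difference equals $t\chi_j/c_j$ for $t\le c_j$, equals $1-t/c_j'$ for $c_j<t\le c_j'$, and vanishes for larger $t$. This proves the claim. Define
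$$\delta_s=\sum_j\big(|W_{sj}-W'_{sj}|+|T_{sj}-T'_{sj}|+\chi_jW_{sj}\big).$$
Since $\sum_s\chi_jW_{sj}\le|c_j-c_j'|$, Lemmas 3.3 and 4.2 give
$$\sum_s\delta_s\le(1+2+1)\|W-W'\|_1\le12.\tag{A.2}$$

Consider $P_{sj}(t)$, $Q_{sj}(t)$, $R_{sj}(t)$ and $R_{sj}(t)+e^{-L_j}Q_{sj}(t)$. Each is the product of $\gamma_j(t)$ or $1-\gamma_j(t)$ with a number in $[0,W_{sj}]$. That number is a linear combination of $W_{sj}$ and $T_{sj}$ whose coefficients lie in $[-1,1]$ and are the same for both inputs. So, for every $t$, row $s$ of each of these four matrices changes by at most $\delta_s$ in $\ell_1$.

In particular, $|H_s(t)-H_s'(t)|\le\delta_s$ for all $t$. By (A.2), $(t_s)$ costs $24\eta$, and then $(\hat H_s)$ costs $6\eta$.

Fix $(t_s)$ as well. The randomized labels have the same law under both inputs, so we may condition on them. We have $|y_j|,|\hat y_j|\le1/\eta\le t_s$. The coefficient of $\tilde y_j$ in cell $s$ vanishes under both inputs unless $t_s\ge\hat\kappa_j$. In that case $\hat\kappa_j\ge t_0$ gives
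$$|\tilde y_j|\le L_j/\eta\le\hat\kappa_j\le t_s .$$
The center of $\hat F_s$ therefore moves by at most $3t_s\delta_s$. Its noise has scale $t_s/\eta$, so $(\hat F_s)$ costs $36\eta$. The total for this step is $81\eta$.

**Step 2: Changing one $y_j$.** Lines 1–4 of the algorithm and $(\hat H_s)$ do not use $y$, so we condition on them and drop the primes on $W$. The value $y_j$ enters $\hat F$ in three places. We change them one at a time, conditioning on the randomized labels not involved.

Since $P_{sj}(t_s)\le t_sW_{sj}/c_j$, the direct use of $y_j$ costs $\sum_s\eta P_{sj}(t_s)/t_s\le\eta$. (If $c_j=0$, it costs nothing.)

The two probabilities $(1\pm\eta y_j)/2$ that define $\hat y_j$ change by a factor of at most $1/(1-\eta)\le e^{2\eta}$. This costs $2\eta$.

For $\tilde y_j$, multiply coordinate $s$ of $\hat F$ by $\eta/t_s$. Up to a fixed shift, the result is $Z+v\tilde y_j$ with $v_s=\eta Q_{sj}(t_s)/t_s\le\eta T_{sj}/\hat\kappa_j$. By (4.1) and the definition of the cap,
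$$\sum_s\min\{v_s,(L_j/\eta)v_s^2\}\le\frac{2\eta}{\hat\kappa_j}\Phi_{\hat\kappa_j}(T_{\cdot j})\le2\eta .$$
Lemma 4.1 bounds the cost by $10\eta$.

The overall cost is $\eta+81\eta+13\eta=95\eta\le\varepsilon$. ∎

### A.3. Proof of Theorem 4.4: Accuracy on every network

**Step 1: Conditional moments.** Condition on lines 1–4. Since $P+Q+R=W$ and the randomized labels are unbiased, $\hat F_s$ has mean $F_s$. We have $\operatorname{Var}(\hat y_j)\le\eta^{-2}$ and $\operatorname{Var}(\tilde y_j)\le L_j^2e^{-4L_j}\eta^{-2}\le e^{-2L_j}\eta^{-2}$. By independence,
$$\operatorname{Var}(\hat F_s\mid\text{lines 1–4})\le2.5\,H_s(t_s)^2/\eta^2.\tag{A.3}$$
The variance bound will follow once we show
$$\mathbf E\,H_s(t_s)^2\lesssim\Psi_s^2.\tag{A.4}$$

**Step 2: The selected noise level.** Condition on lines 1–3. Let $t^*$ be any grid point and put $H^*=H_s(t^*)\ge1/\eta$. A grid point $u$ with $H_s(u)>2H^*$ is selected with probability at most $e^{-\eta(H_s(u)-H^*)}\le e^{-\eta H_s(u)/2}$. Using $z^2e^{-z/2}\lesssim e^{-z/4}$ and $H_s(u)\ge u$, we obtain
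$$\mathbf E[H_s(t_s)^2\mid\text{lines 1–3}]\lesssim(H^*)^2+\eta^{-2}\sum_{k\ge0}e^{-2^k/4}\lesssim H_s(t^*)^2.\tag{A.5}$$

**Step 3: Light nodes.** Condition on the Laplace draw in line 1, and let $\xi$ be $\eta$ times its absolute value. Unconditionally, $\xi$ is standard exponential. Since $\hat U\ge1/\eta$,
$$\hat U\le U+(1+\xi)/\eta,\qquad U\le(1+\xi)\hat U.\tag{A.6}$$
Fix $t\ge1/\varepsilon$ and put $\tau=200(1+\xi)t\ge2(1+\xi)/\eta$. Then
$$L(\tau)\le\log(e+1+U/t)\le2\Lambda(t).$$

Let $j$ satisfy $r_j\sqrt{\Lambda(t)}+\Lambda(t)/\varepsilon\le t$. Then $L(\tau)/\eta\le200t\le\tau$, so $\tau\ge t_0$. By (4.1), $\Phi_\tau(W_{\cdot j})\le2t^2/\tau\le\tau$. Hence $\kappa_j\le\tau$.

Call such a node *missed* if its Laplace draw in line 2 exceeds $\kappa_j$ in absolute value. Since $\kappa_j\ge t_0$, this has probability
$$e^{-2\eta\kappa_j}\le e^{-2L(\kappa_j)}\le(\kappa_j/\hat U)^2\le(\tau/\hat U)^2.\tag{A.7}$$
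If $j$ is not missed, then $\kappa_j\le\hat\kappa_j\le3\tau$. In that case $\Phi_{\hat\kappa_j}(W_{\cdot j})\le\hat\kappa_j$, so $T_{\cdot j}=W_{\cdot j}$.

**Step 4: A good grid point.** Let $t^*$ be the smallest grid point that is at least $3\tau$, or the largest grid point if there is none. In both cases $t^*\le6\tau$. In the second case $t^*\ge n\ge\max_jc_j$, so $H_s(t^*)=t^*$.

In the first case, $R_{sj}(t^*)=0$ if $c_j\le t$, and also if $j$ is as in Step 3 and is not missed. By (A.6), (A.7) and $\sum_jW_{sj}^2\le U^2$,
$$\mathbf E\Big[\sum_jR_{sj}(t^*)^2\,\Big|\,\text{line 1}\Big]\le\sum_{j\ t\text{-heavy}}W_{sj}^2+(1+\xi)^2\tau^2 .$$
If $Q_{sj}(t^*)\ne0$, then $e^{-L_j}\le\hat\kappa_j/\hat U\le6\tau/\hat U$. Hence
$$\sum_je^{-2L_j}Q_{sj}(t^*)^2\le36(1+\xi)^2\tau^2.$$
Combining the two cases and using $\mathbf E(1+\xi)^4\lesssim1$ gives
$$\mathbf E\,H_s(t^*)^2\lesssim t^2+\sum_{j\ t\text{-heavy}}W_{sj}^2 .$$
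Apply (A.5) and take the infimum over $t$ to obtain (A.4).

**Step 5: The ratio.** Let $e_F=\hat F_s-F_s$ and $e_N=\hat N_s-N_s$. If $|e_N|\le N_s/2$, then
$$|\hat C_s-C_s|\le\frac{|e_F-C_se_N|}{\hat N_s}\le\frac{2(|e_F|+|e_N|)}{N_s}.$$
Otherwise the last expression exceeds one, so it still bounds the error. Finally, $\mathbf E\,e_N^2=2/\eta^2\lesssim\Psi_s^2/\varepsilon^2$, because $\Psi_s\ge1/10$. ∎

### A.4. Proofs of Theorem 4.6 and Proposition 4.7: Consistency and confidence intervals

*Proof of Theorem 4.6.* Passing to an adjacent network changes $w_s$ by at most $3$ and $N_s$ by at most $1$. So (1) implies (2) by Theorem 4.4 and (3.1). By Theorem 4.3, (2) implies (3).

To see that (3) implies (1), flip the label of a node $j$ with $W_{sj}=w_s$, and let $\sigma=y_j'-y_j\in\{\pm1\}$. Since $a_{jj}=0$,
$$F_s'-F_s=\sigma(w_s-\mathbf 1\{j\in s\}\rho_j),\qquad N_s'-N_s=-\sigma\mathbf 1\{j\in s\}.$$
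For $N_s\ge2$ it follows that
$$|C_s'-C_s|=\frac{|w_s-\mathbf 1\{j\in s\}(\rho_j-C_s)|}{N_s'}\ge\frac{w_s-1}{N_s+1}.$$
If (1) fails, this gap is bounded away from zero along a subsequence. The two-point bound with $\lambda=\varepsilon$ then contradicts (3). ∎

*Proof of Proposition 4.7.* Write $H=H_s(t_s)\ge10$. Given lines 1–4, the variable $\hat F_s-C_s\hat N_s$ has mean zero, and by (A.3) its variance is at most $(2.5H^2+2)/\eta^2\le3H^2/\eta^2$. By Chebyshev's inequality, it exceeds $\sqrt{6/\alpha}\,H/\eta$ in absolute value with probability at most $\alpha/2$. The event $\hat H_s+2\eta^{-1}\log(1/\alpha)<H$ has probability $\alpha/2$. This proves coverage.

The length is at most $4b_s/N_s$ if $\hat N_s\ge N_s/2$, and at most $1\le2|\hat N_s-N_s|/N_s$ otherwise. Take expectations, using (A.4) and $1/\eta\lesssim\Psi_s$. ∎

### A.5. Proof of Theorem 5.1: Private regression

Privacy follows by composing three releases of cost $\varepsilon/3$.

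In both runs of Algorithm 1, the influence matrix is entrywise at most the matrix $\bar W$ obtained with every $x_i=1$. The quantities $c_j$, $r_j$ and $U$ are monotone in the matrix. So a node that is $t$-light for $(\bar W,\varepsilon)$ is $3t$-light in each run, and each run has error scale at most $3\bar\Psi_s$. Theorem 4.4 gives the claims about $\hat\mu$, since the Laplace terms have variance $\lesssim\varepsilon^{-2}\lesssim\bar\Psi_s^2/\varepsilon^2$.

On the ball of radius $v/8$ around $\mu\in[0,1]^4$, the denominator $\mu_2-\mu_1^2$ stays at least $v/2$. Both coefficients are Lipschitz there, with a constant depending only on $v$. An error above $z\le1$ therefore requires $\|\hat\mu-\mu\|_2\ge k_vz$ for some $k_v>0$ depending only on $v$. Markov's inequality completes the proof. ∎

### A.6. Proof of Theorem 6.1: Minimax rate

**Upper bound.** By (3.1), $\Psi_s\le1/\varepsilon+\min\{\Gamma,\sqrt{2wm}\}$. Since $w\le\Gamma$ and $w\le\sqrt{wm}\le m$, Theorem 4.4 gives the claim unless the logarithmic term is the smallest in $\mathcal R$.

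In that case put $\lambda=\log(e+m/\Gamma)$ and $t=\sqrt{2w\Gamma\lambda}+2\lambda/\varepsilon$. As $U^2\le2wm$, we have $\Lambda(t)\le\log(e+\sqrt{m/\Gamma})\le2\lambda$. As $r_j^2\le w\Gamma$, every node is $t$-light, so $\Psi_s\le t$. Moreover, $\sqrt{w\Gamma\lambda}\le\Gamma$ implies $w\lambda\le\sqrt{w\Gamma\lambda}$. Hence $t\lesssim(1+1/(\varepsilon w))\sqrt{w\Gamma\lambda}$, as required.

**Lower bound.** Let $A$ be a 0–1 matrix with at most $\Gamma/w$ rows and at most $m/w$ columns. Create a cell of $m$ type-$a$ nodes for each row, and a *hub* node for each column. Whenever $A_{sj}=1$, join hub $j$ to $w$ nodes of cell $s$ that have no other edge. Place the hubs in one further cell, together with $m$ isolated type-$a$ nodes.

For every labeling $y$ of the hubs, this network lies in $\mathcal G(m,w,\Gamma)$ and has degrees at most $\Gamma$. The cells that correspond to rows have
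$$C_s=\frac wm(Ay)_s.\tag{A.8}$$
Only the hub labels will vary. Put $\nu=\varepsilon m/w$.

If $\nu<22$, take a single row of $\lfloor m/w\rfloor$ ones. Changing all hub labels from $a$ to $b$ moves the index by at least $1/2$ and costs less than $22$. The two-point bound gives risk $\gtrsim1\ge\mathcal R(\varepsilon m,w,\Gamma)$.

Suppose now that $\nu\ge22$. Set
$$k=\min\Big\{\frac\Gamma w,\frac\nu{22}\Big\},\qquad\ell=\Big\lfloor\min\Big\{k,\log_2\frac{\nu}{11k}\Big\}\Big\rfloor\ge1,\qquad g=\Big\lceil\frac{\ell}{16\varepsilon}\Big\rceil\le\frac{11\ell}\varepsilon .$$
Let $u$ be the largest power of two with $u\ell\le k$. Let $X$ be a $u\times u$ Hadamard matrix, so its entries are $\pm1$ and $X^\top X=uI$.

Index the rows of $A$ by $(r,p)\in[u]\times[\ell]$. For each $i\in[u]$ and $\sigma\in\{\pm1\}^\ell$, include $g$ identical columns with entries $(1+X_{ri}\sigma_p)/2$. There are $u\ell\le\Gamma/w$ rows and $u2^\ell g\le11k2^\ell/\varepsilon\le m/w$ columns, so the construction applies.

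Draw a uniform sign matrix $\Sigma\in\{\pm1\}^{u\times\ell}$. For each $i$, give label $b$ to the $g$ hubs indexed by $(i,\Sigma_{i\cdot})$. Give label $a$ to all other hubs. By (A.8), the indices form the matrix
$$C=\frac{wg}{2m}(uJ+X\Sigma),$$
where $J$ is all ones. Given the mechanism's estimate $\hat C$, define $\hat\Sigma$ by the same equation. Let $E_i$ count the entries in row $i$ where the sign of $\hat\Sigma$ differs from $\Sigma$, treating zero as positive. Then
$$\|\hat C-C\|_F^2=\Big(\frac{wg}{2m}\Big)^2u\,\|\hat\Sigma-\Sigma\|_F^2\ge\Big(\frac{wg}{2m}\Big)^2u\sum_iE_i.\tag{A.9}$$

Fix $i$, and consider the modified experiment in which the $g$ hubs indexed by $(i,\Sigma_{i\cdot})$ keep label $a$. The output is then independent of $\Sigma_{i\cdot}$, so $E_i$ is Binomial$(\ell,1/2)$. By Hoeffding's inequality, $E_i\le\ell/4$ with probability at most $e^{-\ell/8}$.

Returning to the real experiment changes $g$ labels and costs $\varepsilon g\le\ell/16+10$. There are two cases.

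- If $\ell\ge200$, then $\Pr(E_i\le\ell/4)\le e^{10-\ell/16}<1/2$.
- If $\ell<200$, then $\Pr(E_i>\ell/4)\ge e^{-23}(1-e^{-1/8})$.

In both cases $\mathbf E\,E_i\gtrsim\ell$. Averaging (A.9) over $\Sigma$ and the $u\ell$ cells, and using $u\ell>k/2$, we obtain
$$\text{risk}^2\gtrsim\Big(\frac{wg}m\Big)^2u\gtrsim\frac{u\ell^2}{\nu^2}\gtrsim\frac{k\ell}{\nu^2}.$$
On the other hand,
$$\nu^2\,\mathcal R(\varepsilon m,w,\Gamma)^2\le\min\Big\{\frac{\Gamma^2}{w^2},\ \frac\Gamma w\log\Big(e+\frac{\nu w}\Gamma\Big),\ \nu\Big\}.$$
If $k=\nu/22$, then $k\ell\gtrsim\nu$. Otherwise $k=\Gamma/w$ and $\nu/k\ge22$, so $\ell\gtrsim\min\{k,\log(e+\nu/k)\}$. In either case $k\ell$ is at least a constant times the displayed minimum. ∎

### A.7. Proof of Proposition 6.2: Limits of earlier approaches

We use the networks of Appendix A.6.

For the first part, let $A$ be the all-ones matrix with $k=\lfloor\Gamma/w\rfloor$ rows and $h=\min\{\lfloor m/w\rfloor,\lceil k/\varepsilon\rceil\}$ columns. Compare the labeling in which all hubs have type $a$ with the one in which all have type $b$. Passing between them costs $\varepsilon h\le11k$.

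For each of the $k$ cells, let $\lambda_s$ be the supremum, over events for that cell's estimate, of the log-ratio of their probabilities under the first and second labelings. Independence, applied to product events, gives $\sum_s\lambda_s\le11k$. Some cell therefore has $\lambda_s\le11$. Its index differs between the labelings by $wh/m\gtrsim\min\{1,\Gamma/(\varepsilon m)\}$, and the two-point bound applies.

For the second part, take one row of $h=\lfloor m/w\rfloor$ ones, with independent uniform hub labels. Let $p\ge1/(1+e^{10})$ be the flip probability. Given the randomized responses, the hub labels are independent, each with variance $p(1-p)\gtrsim1$. By (A.8), the average mean squared error of any estimator is at least $(w/m)^2h\,p(1-p)\gtrsim w/m$. ∎
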